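\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\ER}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{\textbf{Every Path Has a Sink: A Short Proof of the Phase Transition for Path Finding with Prior Knowledge}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Hsu, Rashtchian and Saless model retrieval-augmented reasoning as the search for an $s$--$t$ path in a random graph, part of which is known in advance. Their main result is a phase transition. Roughly $\sqrt n$ queries are needed when the known part has only small components, while a constant expected number suffices when it is dense enough. We give short, self-contained proofs of both sides. For the lower bound, we direct each discovered edge away from the query that found it. A discovered path then has a sink, so either a query reaches the component of $s$ or $t$, or two queries reach the same component. A single union bound over these events replaces the earlier induction over execution traces, and it improves the bound by a factor of $\log n$. Like the earlier proof, this conclusion needs the known graph to stay a constant factor below criticality, and we show that some gap is necessary. For the upper bound, deleting one vertex lets us dispense with the giant component theorem, and four queries suffice in expectation.
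\end{abstract}

\section{Introduction}

A language model with access to a search tool answers questions by combining facts it remembers with facts it looks up. How much must it remember for a few lookups to be enough? Blum, Hsu, Rashtchian and Saless~\cite{BHRS} turned this into a question about sublinear graph algorithms. They showed that the answer changes abruptly once the remembered facts link up into one large component.

The harder half of their result is the lower bound. Its proof follows an arbitrary adaptive algorithm query by query, and controls the size and connectivity of everything found so far. We show that this bookkeeping is unnecessary. Whenever an algorithm discovers a path, at most two of its queries already exhibit an unlikely coincidence, and the possible coincidences can be listed before the algorithm runs.

\subsection{Graph-theoretic Framework}

The true facts are the edges of a hidden Erd\H{o}s--R\'enyi graph $G^*\sim\ER(n,p)$. The algorithm is given a \emph{prior} $G$, which contains each edge of $G^*$ independently with probability $\eta$. It must output a path of $G^*$ between two given vertices $s$ and $t$. To learn more edges, it queries vertices. The \emph{retrieval oracle} answers with one random edge at the queried vertex. The \emph{connected component incident (CCI) oracle} answers with every edge that leaves the vertex's component in $G$. The parameter that governs the problem is $\lambda=np\eta$, which is essentially the average degree of the prior.

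\subsection{Main Results}

\begin{table}[h]
\centering
\caption{The two sides of the phase transition. The lower bounds count the queries needed to exceed a baseline success probability by a constant. The baseline is $p\log^2n$ in~\cite{BHRS} and $p$ here. In the last row $np\ge C_0\log n$, and we may take $C_0=64$.}
\label{tab:results}
\small
\begin{tabular}{lllll}
\toprule
\textbf{Oracle} & \textbf{Prior $G$} & \textbf{Blum et al.} & \textbf{This paper} & \textbf{Reference}\\
\midrule
CCI & $\lambda\le1-\Omega(1)$ & $\Omega\big(1/(p\sqrt n\log^2n)\big)$ & $\Omega\big(1/(p\sqrt n\log n)\big)$ & Thm.~\ref{thm:cci}\\
Retrieval & $\lambda\le1-\Omega(1)$ & $\Omega(\sqrt n)$, in their Table 1 & $\Omega(\sqrt n)$ & Thm.~\ref{thm:retrieval}\\
\midrule
Retrieval & $\lambda\ge C_0$ & $O(1)$ in expectation & $4$ in expectation & Thm.~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

The phase transition of~\cite{BHRS} consists of their main lower bound, Theorem~3.4, and their upper bound, Theorem~4.3 (we use the numbering of the arXiv version). We prove both in stronger form; see Table~\ref{tab:results}.

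The earlier proof of the lower bound first compares the problem with one on a random graph of equal-sized super-nodes. It then shows by induction that the discovered graph stays both small and disconnected. Each step uses a Chernoff bound on the size of the answer and a three-case analysis of the location of the query. Our proof has none of these steps. It uses the fact that an oriented path has a sink, one union bound, and the classical estimates for subcritical components, which we also prove.

We add two complements, which the main proofs do not use. First, the $\Omega(\sqrt n)$ bound for the retrieval oracle is referred in~\cite{BHRS} to the CCI theorem, whose query bound is smaller. We derive it directly from the same union bound. Second, the hypothesis of their Theorem~3.4 is printed as $\lambda<1$, but its proof takes the components of $G$ to have size $O(\log n)$, which requires $\lambda\le1-\Omega(1)$. Proposition~\ref{prop:critical} shows that the statement is false if $\lambda$ may approach $1$ arbitrarily fast. Our inequalities hold for every $\lambda<1$, with explicit dependence on the gap.

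\subsection{Related Work}

The closest earlier work besides~\cite{BHRS} is by Alon, Gr{\o}nlund, J{\o}rgensen and Larsen~\cite[Theorem~4]{AGJL}. They proved the lower bound for an empty prior, and the trace induction in~\cite{BHRS} is adapted from theirs. We know of no other proof of the theorem. We keep their opening step: a successful algorithm has either discovered a path or guessed an edge.

Birthday arguments are a standard source of $\Omega(\sqrt n)$ query bounds. They appear in property testing~\cite{GR}, in local access to random walks~\cite{BPR}, and in the treatment of the complete graph in~\cite[Proposition~3.2]{BHRS}. The usual collision is between a new answer and the random set of vertices seen so far. The sink lets us compare answers only with answers, inside one fixed component, so we never estimate the size of that set. This use of the sink is our contribution.

The remaining tools are standard: path counting, the exploration of a component~\cite{Karp,NP}, edge switching, and a union bound over cuts. Admissibility and the algorithm that exploits it are due to~\cite{BHRS}.

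\section{Preliminaries}

Write $G^*=(V,E^*)$ and $G=(V,E)$, where $|V|=n\ge3$. The distinct vertices $s,t$ are fixed before the graphs are drawn. Unless we say otherwise, a \emph{component} is the vertex set of a connected component of $G$, and $C(v)$ is the component containing $v$.

\subsection{Oracles and Algorithms}

\begin{definition}[Oracles~\cite{BHRS}]
On query $v$, the \emph{retrieval oracle} returns a uniformly random edge of $G^*$ at $v$, using fresh randomness. The \emph{CCI oracle} returns all edges of $G^*$ with exactly one endpoint in $C(v)$. Either oracle returns $\bot$ if there is no such edge.
\end{definition}

An algorithm sees all of $G$ and queries adaptively. It \emph{succeeds} if it outputs an $s$--$t$ path of $G^*$. Its \emph{known graph} $K$ consists of $G$ and the edges returned so far. It is \emph{grounded} if it outputs only edges of $K$. Our lower bounds do not assume this.

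In the lower bounds we condition on the algorithm's coins, and so treat it as deterministic. We state them for a worst-case budget of $q$ queries. The asymptotic conclusions also cover an expected budget $\bar q=o(f)$: by Markov's inequality, a cutoff at $\sqrt{\bar qf}=o(f)$ queries loses only $o(1)$ in success probability.

\subsection{Random Graphs \& Asymptotic Notation}

Logarithms are natural, and $p$ and $\eta$ may depend on $n\to\infty$. The prior has distribution $\ER(n,\lambda/n)$. When $\lambda<1$ we put
\[
\eps=1-\lambda,\qquad L=\lceil4\eps^{-2}\log n\rceil,\qquad r=\frac{p-p\eta}{1-p\eta}\le p .
\]
Given $G$, the pairs outside $E$ belong to $E^*$ independently, each with probability $r$. We use the following classical facts, proved in Appendix~\ref{app:prior}.

\begin{lemma}\label{lem:prior}
Let $\lambda<1$.
\begin{enumerate}
\item[(a)] We have $\Pr[t\in C(s)]\le1/(\eps n)$, $\E|C(v)|\le1/\eps$ for every $v$, and $\E\sum_D|D|^2\le n/\eps$, where $D$ ranges over the components.
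\item[(b)] With probability at least $1-1/n$, every component has at most $L$ vertices.
\end{enumerate}
\end{lemma}

\section{Lower Bounds}

In this section $\lambda<1$ and $p$ is arbitrary. We first bound the probability of discovering a path in a way that applies to both oracles. We then treat each oracle, and finally discuss the gap $\eps$.

\medskip\noindent\textbf{Every Path Has a Sink.}
Say that a query at $v$ \emph{hits} a component $D\ne C(v)$ if it returns a previously unknown edge between $C(v)$ and $D$.

\begin{lemma}\label{lem:sink}
If $K$ connects $s$ to $t$ and $G$ does not, then some query hit $C(s)$ or $C(t)$, or two different queries hit the same component.
\end{lemma}

\begin{proof}
Take a path of distinct components from $C(s)$ to $C(t)$, with consecutive components joined by a returned edge. Direct each of these edges away from the component whose query first returned it. The path has more nodes than edges, so some node has no outgoing edge. If this node is $C(s)$ or $C(t)$, it was hit. Otherwise it has two incoming edges. They come from different components, and hence from different queries.
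\end{proof}

\begin{corollary}\label{cor:union}
Suppose that, for all $G$ outside a set of probability at most $\beta$, each query hits each component $D$ with probability at most $\theta|D|$, conditionally on $G$ and the earlier answers. Then after $q$ queries,
\[
\Pr[K\text{ connects }s\text{ to }t]\le\beta+\frac{(1+n\theta q)^2}{\eps n}.
\]
\end{corollary}

\begin{proof}
Fix a nonexceptional $G$. For $i<j$, queries $i$ and $j$ both hit $D$ with probability at most $(\theta|D|)^2$, as we see by conditioning on the answers before query $j$. By Lemma~\ref{lem:sink} and a union bound, $K$ connects $s$ to $t$ with probability at most
\[
\mathbf 1\{t\in C(s)\}+q\theta\big(|C(s)|+|C(t)|\big)+q^2\theta^2\sum_D|D|^2 .
\]
By Lemma~\ref{lem:prior}(a), the mean of this quantity over all $G$ is at most $(1/n+2q\theta+nq^2\theta^2)/\eps$.
\end{proof}

\noindent\textbf{Main Lower Bound.}
It remains to find $\theta$. For the CCI oracle this only requires counting pairs of vertices.

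\begin{theorem}\label{thm:cci}
An algorithm that makes at most $q$ CCI queries succeeds with probability at most
\[
p+\frac1n+\frac{(1+npLq)^2}{\eps n}.
\]
In particular, if $\eps=\Omega(1)$ and $q=o\big(1/(p\sqrt n\log n)\big)$, it succeeds with probability at most $p+o(1)$.
\end{theorem}

A query inspects at most $L|D|$ pairs that lead into $D$, so $\theta=pL$. The term $p$ pays for a guessed edge. The details are in Appendix~\ref{app:cci}. This implies~\cite[Theorem~3.4]{BHRS}, where the query threshold is $1/(p\sqrt n\log^2n)$ and the success bound is $p\log^2n+o(1)$.

\begin{remark}
For the empty prior, the same proof applies with $L=\eps=1$ and $\beta=0$. It bounds the success probability by $p+(1+npq)^2/n$, which gives~\cite[Theorem~4]{AGJL}.
\end{remark}

\noindent\textbf{Random Neighbor Lower Bound.}
For the retrieval oracle, the query bound depends neither on $p$ nor on any logarithm.

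\begin{theorem}\label{thm:retrieval}
An algorithm that makes at most $q$ retrieval queries succeeds with probability at most
\[
p+\frac{16+(1+2q)^2}{\eps n}.
\]
In particular, if $\eps=\Omega(1)$ and $q=o(\sqrt n)$, it succeeds with probability at most $p+o(1)$.
\end{theorem}

Here $\theta=2/n$. The reason is that an unknown edge is no more likely to lead to any given vertex than to a vertex the algorithm has not yet met, and most vertices have not been met. Appendix~\ref{app:retrieval} proves this by switching one edge.

\medskip\noindent\textbf{A Gap Below Criticality Is Necessary.}
Very close to $\lambda=1$, the prior has a component of polynomial size, and querying it can solve the problem at once.

\begin{proposition}\label{prop:critical}
Let $p=n^{-3/5}$ and $p\eta=n^{-1}-n^{-3}$. Then a grounded algorithm succeeds with probability $1-o(1)$ using one CCI query.
\end{proposition}

These parameters satisfy $p\ge1.5\log n/n$ for large $n$, and $p\eta<1/n$. Yet $1/(p\sqrt n\log^2n)\to\infty$ and $p\log^2n\to0$. Thus~\cite[Theorem~3.4]{BHRS} has to be read with a gap, as in its proof. The proposition is proved in Appendix~\ref{app:critical}.

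\section{Upper Bounds: Four Queries with a Dense Prior}

On the other side of the transition, a single component is easy to reach from every vertex.

\begin{definition}[Admissibility~\cite{BHRS}]
The pair $(G^*,G)$ is \emph{$\gamma$-admissible} if some component $C$ contains at least a $\gamma$ fraction of the $G^*$-neighbors of each vertex that has any.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $np\ge64\log n$ and $\lambda\ge64$. With probability $1-O(n^{-3})$, the graph $G^*$ has no isolated vertex and $(G^*,G)$ is $1/2$-admissible. On the same event, a grounded algorithm finds a path between any two vertices with at most $4$ retrieval queries in expectation.
\end{theorem}

Theorem~4.3 of~\cite{BHRS} assumes $np>C_0\log n$ and $\eta>1/\log n$ for a large constant $C_0$, so that $\lambda>C_0$. It concludes $\gamma/3$-admissibility, for a certain $\gamma\le1$, with probability $1-o(n^{-2})$. It therefore follows from Theorem~\ref{thm:upper}.

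The one obstacle is that the large component of $G$ depends on the edges at the vertex $u$ whose neighbors we are counting. We avoid it by finding a large component of $G-u$, which is independent of those edges. See Appendix~\ref{app:upper}.

\section{Conclusion}

The lower bound reduces to one quantity, the probability that a single query hits a given component. The sink lemma turns a bound on this quantity into a bound for every adaptive algorithm, whatever the length of the path it finds.

\medskip\noindent\textbf{Limitations.}
We treat Erd\H{o}s--R\'enyi graphs and priors without false edges. We have not optimized the dependence on $\eps$. As in~\cite{BHRS}, the upper bound assumes that $\lambda$ exceeds a large constant.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

\begin{proof}
(a) Two distinct vertices are joined by at most $n^{k-1}$ potential paths with $k$ edges. They therefore share a component with probability at most $\sum_{k\ge1}n^{k-1}(\lambda/n)^k=\lambda/(\eps n)$. Hence $\E|C(v)|\le1+\lambda/\eps=1/\eps$. Finally, $\sum_D|D|^2=\sum_v|C(v)|$.

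(b) Run breadth-first search from $v$, testing only pairs that lead to undiscovered vertices. If $|C(v)|>L$, the first $L$ processed vertices find at least $L$ edges in at most $Ln$ tests. With $X\sim\mathrm{Bin}(Ln,\lambda/n)$, this has probability at most
\[
\Pr[X\ge L]\le e^{-\eps L}\,\E e^{\eps X}\le\exp\big(L((1-\eps)e^{\eps}-1)\big)\le e^{-\eps^2L/2}\le n^{-2},
\]
since $(1-\eps)e^\eps\le1-\eps^2/2$. Sum over $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cci}}\label{app:cci}

\begin{proof}
A query at $v$ reveals which pairs between $C(v)$ and its complement are edges, and nothing else. So, given $G$ and the answers so far, each unrevealed pair outside $E$ is still an edge with probability $r\le p$.

Suppose that all components have at most $L$ vertices. A query can then hit $D$ only if one of at most $L|D|$ unrevealed pairs is an edge. By Lemma~\ref{lem:prior}(b), Corollary~\ref{cor:union} applies with $\theta=pL$ and $\beta=1/n$. This gives the last two terms of the bound.

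If the final graph $K$ does not connect $s$ to $t$, the output path uses a pair outside $K$. The first such pair is determined by $G$ and the answers. It is either a revealed non-edge or unrevealed, so it is an edge with conditional probability at most $p$. This gives the first term.

When $\eps=\Omega(1)$ we have $L=O(\log n)$, and the assumption on $q$ gives $npLq=o(\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:retrieval}}\label{app:retrieval}

\begin{proof}
We may assume $q\le n/8$, since otherwise the bound exceeds $1$. Fix $G$ and a possible history of at most $q$ queries $u_1,u_2,\dots$ and their answers, with known graph $K$. By Bayes' rule, the conditional law of $G^*$ is supported on graphs $H\supseteq K$ and is proportional to
\[
W(H)=r^{|E(H)\setminus E|}\,(1-r)^{\binom n2-|E(H)|}\prod_jf_j\big(\deg_H(u_j)\big).
\]
Here $f_j(d)=1/d$ if the $j$th answer was an edge, and $f_j(d)=\mathbf 1\{d=0\}$ if it was $\bot$. Each $f_j$ is nonincreasing.

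\emph{Guesses.} Let $e$ be a pair outside $K$. Deleting $e$ raises no degree, so $(1-r)W(H)\le rW(H-e)$ whenever $H$ contains $e$. Summing over these $H$ shows that $e$ is an edge with conditional probability at most $r\le p$.

\emph{Hits.} Suppose that all components have at most $n/4$ vertices, and let $u$ be the next query. Call a vertex \emph{fresh} if it is outside $C(u)$ and does not occur in the history. At least $n-n/4-2q\ge n/2$ vertices are fresh. The probability that the answer is $uw$ is proportional to
\[
\sum_{H\ni uw}\frac{W(H)}{\deg_H(u)} .
\]
Let $uw$ be a pair outside $K$, and let $z\ne w$ be fresh, so that $uz$ is also outside $K$. Exchanging the statuses of $uw$ and $uz$ maps the graphs $H\supseteq K$ containing $uw$ injectively to those containing $uz$. It preserves the number of edges and the degree of $u$. The only degree it can raise is that of $z$, which was never queried, so it does not decrease $W$. Thus the answer $uz$ is at least as likely as $uw$, for every fresh $z$. It follows that $uw$ has probability at most $2/n$, and that $D$ is hit with probability at most $2|D|/n$.

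By Markov's inequality applied to $\sum_D|D|^2$, some component has more than $n/4$ vertices with probability at most $16/(\eps n)$. Apply Corollary~\ref{cor:union} with $\theta=2/n$ and $\beta=16/(\eps n)$, and add $p$ for a guessed edge as in Appendix~\ref{app:cci}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:critical}}\label{app:critical}

\begin{proof}
We use~\cite[Theorem~2]{NP}: for $0<\delta<1/10$ and $n>200/\delta^{3/5}$, the largest component of $\ER(n,1/n)$ has fewer than $\lfloor\delta n^{2/3}\rfloor$ vertices with probability at most $15\delta^{3/5}$.

The prior can be coupled with $\ER(n,1/n)$ so that the two differ with probability at most $\binom n2n^{-3}$. Taking $\delta=n^{-1/30}$, we see that its largest component $D$ has at least $\lfloor n^{19/30}\rfloor$ vertices with probability $1-o(1)$. For large $n$ we have $r\ge p/2$. Given such a $G$, a fixed vertex outside $D$ has no $G^*$-neighbor in $D$ with probability at most $e^{-r|D|}=\exp(-\Omega(n^{1/30}))$. So with probability $1-o(1)$, each of $s$ and $t$ lies in $D$ or has a neighbor there. One query in $D$ then makes $K$ connect $s$ to $t$.
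\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Fix a vertex $u$ and put $m=n-1\ge n/2$. Suppose that every component of $G-u$ has at most $3m/4$ vertices. Then some union of these components has between $m/4$ and $3m/4$ vertices: take one component of size at least $m/4$ if there is one, and otherwise add components until the total first reaches $m/4$. This gives a cut of $G-u$ with at least $3m^2/16$ pairs and no edges. Since $p\eta m\ge32$, such a cut exists with probability at most
\[
2^m\exp(-3p\eta m^2/16)\le e^{-5m}.
\]

Now condition on $G-u$, and assume that it has a component $D_u$ with more than $3m/4$ vertices. The pairs at $u$ are still edges of $G^*$ independently with probability $p$. Let $X$ and $Y$ count the $G^*$-neighbors of $u$ inside and outside $D_u$. Then
\[
\Pr[Y\ge X]\le\E\,2^{Y-X}\le(1+p)^{m/4}(1-p/2)^{3m/4}\le e^{-pm/8}\le n^{-4}.
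\]
By a union bound, with probability $1-O(n^{-3})$ every vertex $u$ has such a set $D_u$ and satisfies $X>Y$. In particular, no vertex is isolated. The sets $D_u$ are connected in $G$ and have more than $n/2$ vertices each, so they all lie in the largest component $C$ of $G$. Hence $C$ contains more than half of the neighbors of every vertex.

Following~\cite{BHRS}, query $s$ until the returned neighbor lies in $C$, and do the same for $t$. Each takes at most two queries in expectation. The known graph then connects $s$ to $t$, and the algorithm outputs a path in it.
\end{proof}

\end{document}
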